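# A SHORT PROOF OF THE CONVERGENCE RATE FOR NON-NEGATIVE WAVELET DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walter and Shen used Abel means of a compactly supported orthogonal scaling function to build non-negative density estimators. They found a mean square error of $O(N^{-4/5})$, uniformly on bounded sets, for scaling functions in $C^2$ and densities in $H^3$. We give a short, self-contained proof which uses neither the Fourier transform nor a wavelet approximation theorem. Their kernel is a symmetric average of shifts of the reproducing kernel. It therefore preserves linear functions, and Taylor's formula gives the rate. The bound is uniform on the whole line. It requires only a $C^1$ scaling function which is $O(|t|^{-4})$ at infinity and a bounded density with Lipschitz derivative.

2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 42C40.

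*Key words and phrases.* positive kernel, Abel means, wavelet, density estimation.

## 1. Introduction.

Let $X_1,\dots,X_N$ be independent observations with an unknown density $f$. Many estimators of $f$ are obtained by choosing a kernel $k(t,s)$ and a window width $h=2^{-m}$, and forming

$$\widehat f_m(x)=\frac1{Nh}\sum_{i=1}^N k\Big(\frac xh,\frac{X_i}h\Big). \tag{1}$$

These are examples of delta sequence estimators [W-B]. The histogram has this form, and so does the linear wavelet estimator, for which $k$ is the reproducing kernel associated with a scaling function $\varphi$. The histogram is a density but has jumps. The wavelet estimator can be made smooth but may then become negative.

Walter and Shen [W-S] obtained smoothness and positivity together by replacing $\varphi$ with the Abel means

$$\rho_r(t)=\sum_{n}r^{|n|}\varphi(t-n),\qquad 0<r<1,$$

and using the kernel

$$k_r(t,s)=\Big(\frac{1-r}{1+r}\Big)^2\sum_{n}\rho_r(t-n)\rho_r(s-n). \tag{2}$$

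(Unmarked sums run over $\mathbb Z$, and unmarked integrals over $\mathbb R$.) We write $\widehat f^{\,r}_m$ for the estimator (1) with $k=k_r$. It is a density when $\varphi$ has compact support and $r$ is near 1. Their main result [W-S, Theorem 2.6] says that if, in addition, $\varphi\in C^2$ and $f$ is in the Sobolev space $H^3$, then a suitable choice of $m$ gives

$$MSE=E\big(\widehat f^{\,r}_m(x)-f(x)\big)^2=O(N^{-4/5}) \tag{3}$$

uniformly on bounded sets.

The argument outlined in [W-S], which is the only proof of (3) that we have seen, reaches the bias in two stages. It needs

a. the approximation theorem for wavelet projections in Sobolev spaces, which bounds the bias of the linear estimator;

b. a Fourier multiplier formula relating the means of the two estimators, together with an estimate, uniform in $m$, which converts it into a pointwise bound for their difference.

We shall dispense with both. A change of index in (2) shows that $k_r$ is a symmetric average of shifts of the reproducing kernel. Such an average still preserves the functions $1$ and $t$, so the bias can be bounded in one step, as it is for a convolution kernel. The same identity bounds the variance. The result is Theorem 2.3, which contains (3).

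The individual tools are classical. The averaging identity is the time domain form of the multiplier formula of [W-S]. Reproduction of polynomials by regular wavelet kernels is found in [M, Ch. 2], and the device of magnifying a function at a dyadic point, which we use to prove the linear case, appears in [D, §5.5]. The passage from moments of a kernel to its bias is standard [H-K-P-T, Ch. 8]. Non-negative operators which preserve linear functions are studied in [Ha], and averages over fractional shifts of the grid are used in [Sc] and [Hu]. Our contribution is the direct route to (3), and no result from these works is assumed.

## 2. Wavelet estimators.

Let $\varphi$ be a real orthogonal scaling function. Thus $\{\varphi(t-n)\}$ is an orthonormal basis of a subspace $V_0$ of $L^2(\mathbb R)$, and the spaces $V_m=\{g(2^m\,\cdot):g\in V_0\}$ increase with $m$. We assume throughout that

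$$\varphi\in C^1(\mathbb R),\qquad |\varphi(t)|\le C(1+|t|)^{-4}. \tag{4}$$

Every $C^2$ scaling function with compact support satisfies (4).

2.1. **The reproducing kernel.** Put

$$q(t,s)=\sum_n\varphi(t-n)\varphi(s-n),\qquad S=\sup_t\sum_n|\varphi(t-n)|<\infty .$$

For each $n$, one of $|t-n|$ and $|s-n|$ is at least $|t-s|/2$. Applying (4) to that factor and summing the other, we get

$$|q(t,s)|\le A(1+|t-s|)^{-4},\qquad A=32\,CS. \tag{5}$$

The orthonormal expansion of any $g\in V_0$ has bounded coefficients, so by (4) it converges locally uniformly. Hence for continuous $g\in V_0$ we have $\int q(t,s)g(s)\,ds=g(t)$ at every $t$. Under magnification $\varphi$ looks like a straight line, and this carries the formula over to linear functions.

**Lemma 2.1.** *Let $\varphi$ satisfy* (4)*; then for every $t\in\mathbb R$,*

$$\int q(t,s)\,ds=1,\qquad \int s\,q(t,s)\,ds=t.$$

*Proof.* Since $\varphi^2$ is not constant, the continuous function $\varphi\varphi'$ is non-zero on some interval. Choose a dyadic rational $a$ in that interval. Let $\epsilon=2^{-j}$, with $j\ge0$ so large that $a/\epsilon$ is an integer. The function $s\mapsto\varphi(a+\epsilon s)$ is an integer translate of $\varphi(\epsilon\,\cdot)\in V_{-j}\subset V_0$, so it belongs to $V_0$. Therefore

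$$\int q(t,s)\,\varphi(a+\epsilon s)\,ds=\varphi(a+\epsilon t). \tag{6}$$

Let $j\to\infty$, using (5) and dominated convergence, and divide by $\varphi(a)$. This gives the first identity. With its help, (6) can be rewritten as

$$\int q(t,s)\,\frac{\varphi(a+\epsilon s)-\varphi(a)}{\epsilon}\,ds=\frac{\varphi(a+\epsilon t)-\varphi(a)}{\epsilon}.$$

Since $\varphi$ is bounded and differentiable at $a$, the quotient in the integral is bounded in absolute value by a fixed multiple of $|s|$. Let $j\to\infty$ once more and divide by $\varphi'(a)$. This gives the second identity. ∎

2.2. **Abel means as averages.** The numbers $p_i=\frac{1-r}{1+r}\,r^{|i|}$ are positive and have sum 1. By (2),

$$k_r(t,s)=\sum_{i,j}p_ip_j\sum_n\varphi(t-n-i)\,\varphi(s-n-j),$$

and the series converges absolutely. Replacing $n$ by $n-j$ turns the inner sum into $q(t+j-i,s)$. Thus

$$k_r(t,s)=\sum_l w_l\,q(t+l,s),\qquad w_l=\sum_{j-i=l}p_ip_j. \tag{7}$$

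Here $\{w_l\}$ is the distribution of the difference of two independent random variables, each with distribution $\{p_i\}$. It therefore has mean zero and finite variance. We put $B=2A\sum_l(1+|l|)^2w_l<\infty$.

**Lemma 2.2.** *Let $\varphi$ satisfy* (4) *and let $0<r<1$; then for every $t\in\mathbb R$,*

(i) $\ \sup_s|k_r(t,s)|\le A\ $ *and* $\ \int(1+|s-t|)^2\,|k_r(t,s)|\,ds\le B$,

(ii) $\ \int k_r(t,s)\,ds=1\ $ *and* $\ \int(s-t)\,k_r(t,s)\,ds=0$.

*Proof.* By (5) and the inequality $1+|s-t|\le(1+|l|)(1+|s-t-l|)$,

$$|q(t+l,s)|\le A,\qquad \int(1+|s-t|)^2\,|q(t+l,s)|\,ds\le 2A(1+|l|)^2 .$$

By Lemma 2.1,

$$\int q(t+l,s)\,ds=1,\qquad\int(s-t)\,q(t+l,s)\,ds=l.$$

Multiply these four relations by $w_l$ and sum over $l$. The second of them justifies termwise integration. ∎

2.3. **The mean square error.** We can now read off the bias and the variance.

**Theorem 2.3.** *Let the scaling function $\varphi$ satisfy* (4) *and let $0<r<1$; let $f$ be a bounded differentiable density with $|f'(x)-f'(y)|\le L|x-y|$ for all $x,y$. Then for all $N\ge1$ and $m\in\mathbb Z$,*

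$$\sup_{x\in\mathbb R}E\big(\widehat f^{\,r}_m(x)-f(x)\big)^2\le AB\|f\|_\infty\frac{2^m}{N}+\frac{B^2L^2}{4}\,2^{-4m}. \tag{8}$$

*For $m=\lfloor\frac15\log_2N\rfloor$ the right side is at most*

$$\big(AB\|f\|_\infty+4B^2L^2\big)\,N^{-4/5}.$$

*In particular,* (3) *holds uniformly on $\mathbb R$ for every density $f\in H^3$, taken in its continuous version.*

*Proof.* Let $h=2^{-m}$ and $t=x/h$. From (1),

$$E\widehat f^{\,r}_m(x)=\int k_r(t,s)f(hs)\,ds .$$

Taylor's formula gives

$$f(hs)=f(x)+hf'(x)(s-t)+R(s),\qquad |R(s)|\le\tfrac12Lh^2(s-t)^2 .$$

By Lemma 2.2(ii), the first two terms contribute exactly $f(x)$ to the integral. Hence, by Lemma 2.2(i),

$$|Bias|=\Big|\int k_r(t,s)R(s)\,ds\Big|\le\tfrac12BLh^2 .$$

By independence and Lemma 2.2(i) again,

$$Var\le\frac1{Nh}\int k_r(t,s)^2f(hs)\,ds\le\frac{AB\|f\|_\infty}{Nh}.$$

Since $MSE=Var+Bias^2$, this proves (8). The stated $m$ satisfies $\frac12N^{1/5}<2^m\le N^{1/5}$, which gives the second bound.

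Finally, the continuous version of any $g\in H^1$ is bounded. Indeed,

$$g(x)^2-g(y)^2=2\int_y^x gg'\le2\|g\|_2\|g'\|_2,$$

and $\inf_y g(y)^2=0$. If $f\in H^3$, this applies to $g=f$ and to $g=f''$, so the hypotheses hold with $L=\|f''\|_\infty$. ∎

This completes the proof of the theorem of Walter and Shen.

## 3. Non-negative basis functions.

The sign of $k_r$ played no part in Section 2. For completeness we add brief proofs of two other facts from [W-S]: the estimator is a density for compactly supported $\varphi$ and $r$ near 1, and the translates of $\rho_r$ form a Riesz basis.

3.1. **Positivity.** The first identity of Lemma 2.1 says that $(\int\varphi)\sum_n\varphi(t-n)=1$. Integration over $[0,1]$ gives $(\int\varphi)^2=1$. A change in the sign of $\varphi$ does not affect $k_r$, so we may take $\int\varphi=1$. Then $\sum_n\varphi(t-n)=1$.

**Proposition 3.1.** *Let the $C^1$ scaling function $\varphi$ have integral 1 and support in $[-M,M]$; let $(S/(S+1))^{1/M}\le r<1$. Then $\rho_r\ge0$ and $\widehat f^{\,r}_m$ is a probability density.*

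*Proof.* If $\varphi(t-n)\ne0$, then $\big||n|-|t|\big|\le M$, and so $|r^{|n|-|t|}-1|\le r^{-M}-1\le 1/S$. Consequently

$$r^{-|t|}\rho_r(t)=1+\sum_n\big(r^{|n|-|t|}-1\big)\varphi(t-n)\ge0 .$$

Thus $k_r\ge0$. Since $k_r$ is symmetric, Lemma 2.2(ii) shows that (1) has integral 1 in $x$. ∎

3.2. **The dual basis.** Let $T$ be the unitary operator on $V_0$ given by $Tg(t)=g(t-1)$. For $0<r<1$, the operator $P=\sum_n r^{|n|}T^n$ is bounded and self-adjoint, and $P\varphi=\rho_r$. Comparing coefficients of $T^n$ gives

$$\big[(1+r^2)I-r(T+T^{-1})\big]P=(1-r^2)I .$$

The two factors commute, so $P$ is invertible. Hence $P$ and $P^{-1}$ carry the orthonormal basis $\{T^n\varphi\}$ to a pair of dual Riesz bases of $V_0$. A change of scale now gives the following.

**Proposition 3.2.** *Let $0<r<1$; then $\{2^{m/2}\rho_r(2^mt-n)\}_{n\in\mathbb Z}$ is a Riesz basis of $V_m$. Its dual basis is formed in the same way from*

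$$\rho_r^*(t)=\frac{(1+r^2)\varphi(t)-r\varphi(t+1)-r\varphi(t-1)}{1-r^2}.$$

This is [W-S, Theorem 2.3], except that the formula there has an extra factor $1/(2\pi)$, which should be omitted for the usual inner product of $L^2(\mathbb R)$.

## References

[D] I. Daubechies, Ten Lectures on Wavelets, SIAM, Philadelphia, 1992.

[Ha] B. Han, Gibbs Phenomenon of Framelet Expansions and Quasi-projection Approximation, arXiv:1808.09414 (2018).

[H-K-P-T] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, Wavelets, Approximation, and Statistical Applications, Lecture Notes in Statistics 129, Springer, 1998.

[Hu] S.-Y. Huang, Density Estimation by Wavelet-Based Reproducing Kernels, Statist. Sinica 9 (1999), 137-151.

[M] Y. Meyer, Wavelets and Operators, Cambridge University Press, 1992.

[Sc] D. W. Scott, Averaged Shifted Histograms: Effective Nonparametric Density Estimators in Several Dimensions, Ann. Statist. 13 (1985), 1024-1040.

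[W-B] G. G. Walter and J. Blum, Probability Density Estimation Using Delta Sequences, Ann. Statist. 7 (1979), 328-340.

[W-S] G. G. Walter and X. Shen, Continuous Non-negative Wavelets and Their Use in Density Estimation, Comm. Statist. Theory Methods 28 (1999), 1-17. Our numbering and comments refer to the preprint dated September 25, 1997.
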